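# On the Consistency of Average Embeddings for Catalogs of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommender systems often represent a collection of $k$ items by the average of their embeddings. The consistency score of Bendada et al. is the expected fraction of these items found among the $k$ nearest neighbors of the average, in a catalog of $N$ items. For random $d$-dimensional embeddings, they gave a normal approximation of this score, without an error bound. We derive a different formula. For centered light-tailed entries, we prove that its error is $O(d^{-1/2})$ uniformly over $k$ and $N$, and that this rate is sharp. The formula also covers non-centered entries, with error $O(d^{-1/4})$. We then show that the error of the earlier approximation can tend to 1, and we locate two sharp limits of its validity: $k\gg d^{1/3}$ for generic light-tailed entries, and $Nk=O(d^3)$ when only four moments are assumed.

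## 1 Introduction

A playlist, a session or a user is commonly summarized by an average of item embeddings. A minimal requirement is that this average should retrieve the items it was built from. Bendada, Salha-Galvan, Hennequin, Bouabça and Cazenave [2] turned this requirement into a score, $\text{Consistency}_k(\mathcal X)$. Their main result, Proposition 2 of [2], expresses it as a sum of $k$ integrals when embedding entries are independent, identically distributed (i.i.d.) and centered.

That expression is obtained by treating all similarities as independent normal variables. However, the similarities are dependent. Moreover, the ranking is decided by tail probabilities of order $k/N$, which the central limit theorem does not control in a large catalog. It is therefore unclear when the expression is correct, and what should replace it otherwise.

We address both questions, with four contributions:

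- First, we show that similarities are approximately normal, uniformly in $k$, after a change of scale that accounts for their tails.
- Second, and mainly, we obtain a formula for the score with an error bound that holds for all $k$ and $N$ at once. It applies to non-centered embeddings too.
- Third, we compute the limiting worst-case error of the expression of [2] for light-tailed entries.
- Finally, under the original moment assumptions of [2], we prove their expression for $Nk=O(d^3)$ and show that this range is sharp.

Section 2 states the problem and reviews earlier work. Section 3 presents the results, Section 4 illustrates them, and Section 5 concludes.

## 2 Problem Formulation and Evaluation

### 2.1 Preliminaries

**2.1.1 Mathematical Notation.** A catalog is an indexed family $\mathcal X=(X_1,\dots,X_N)$ in $\mathbb R^d$, and $2\le k<N$. For a collection $\mathcal U$ of $k$ items, $\mu_{\mathcal U}$ is the average of their embeddings. We write $\mathcal X_k(z)$ for the $k$ items having the largest inner product with $z$, with ties broken uniformly at random. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$.

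**2.1.2 The Consistency Score.** We call the items of $\mathcal U$ *inside* items and the others *outside* items. The score of [2] is

$$\mathcal C=\text{Consistency}_k(\mathcal X)=\mathbb E\big[\text{Precision}_k(\mathcal U)\big],\qquad \text{Precision}_k(\mathcal U)=\frac{|\mathcal X_k(\mu_{\mathcal U})\cap\mathcal U|}{k}.$$

As in their analysis, the expectation is over both a random catalog and a uniform choice of $\mathcal U$.

### 2.2 Problem Formulation

**2.2.1 The Normal Approximation.** For centered entries with kurtosis $\kappa$, let

$$a_0=\sqrt{d/k},\qquad b_0=\sqrt{(k+\kappa-2)/k}.$$

After rescaling, Proposition 2 of [2] computes the expected precision when the $k$ inside similarities are $\mathcal N(a_0,b_0^2)$, the $N-k$ outside similarities are $\mathcal N(0,1)$, and all are independent. We denote this quantity by $\mathcal C^{\rm G}$.

**2.2.2 How Accurate is this Approximation?** In the actual model, two inside similarities have correlation $1/(k+\kappa-2)$, and outside similarities generally do not have normal tails. We ask: *which formula approximates $\mathcal C$ for all collection and catalog sizes, and when does it agree with $\mathcal C^{\rm G}$?*

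**2.2.3 Related Work.** Normal approximations for retrieval from a sum of random vectors also appear in hyperdimensional computing [8, 9]. Rigorous sufficient conditions for successful retrieval are known in that field [5, 17], in sparse recovery [7] and in the study of feature superposition [18]. They do not determine the value of the score.

The closest exact result we know is due to Reeves and Gastpar [15, Theorem 3]. They find the limiting error rate of correlation thresholding for i.i.d. entries when $k$, $d$ and $N$ grow proportionally. Equation (1) below is a one-sided version of their balance between misses and false alarms.

At the other extreme, fixed $k$ and exponentially large $N$ resemble random coding with a mismatched decoder. Our parameters $I_k$ and $V_k$ are the generalized mutual information [10] and the associated variance [16] from that theory. We also use classical exponential tilting [1] and the signed root of saddlepoint approximations [11]. To our knowledge, the new results are the error bound uniform over all regimes and the two limits of validity.

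### 2.3 Problem Evaluation

For $a\ge0$ and $b>0$, define

$$\Psi_{N,k}(a,b)=\bar\Phi(z_0),\quad\text{where } z_0 \text{ solves}\quad k\,\Phi(z_0)=(N-k)\,\bar\Phi(a+bz_0).\tag{1}$$

The solution exists and is unique by monotonicity. If inside scores are $\mathcal N(a,b^2)$ and outside scores are $\mathcal N(0,1)$, then $a+bz_0$ is the threshold at which the expected numbers of missed and intruding items are equal.

## 3 A Uniform Analysis of $\text{Consistency}_k(\mathcal X)$

This section states and interprets the results. The proofs are in Appendices A to D.

### 3.1 Setting and Assumptions

The entries are $X_{i,l}=\mu+\xi_{i,l}$, where the $\xi_{i,l}$ are independent copies of a centered variable $\xi$. Rescaling does not affect rankings, so we take $\mathbb E\xi^2=1$. Let $\gamma=\mathbb E\xi^3$ and $\kappa=\mathbb E\xi^4<\infty$. Unless stated otherwise, constants $c,C>0$ and implied constants depend only on the law of the entries, and not on $d$, $k$ or $N$.

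Propositions 1 to 3 assume light tails:

$$\mathbb E\exp(|\xi|^\alpha)<\infty\quad\text{for some }\alpha>1.\tag{L}$$

This includes all sub-Gaussian laws, whether discrete or continuous.

These three propositions exclude one degenerate case, namely $k=2$ with entries taking only two opposite values. In that case both inside items attain the largest possible similarity. Hence $\mathcal C=\mathbb E[2/(2+T)]$ exactly, where $T$ counts the outside items that match them on every coordinate where they agree.

Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$, and set

$$h=(k+k^2\mu^2)^{-1/2},\quad G=h\sum_{i=1}^k(\mu+\xi_i),\quad \Lambda(t)=\log\mathbb Ee^{t\xi},\quad \psi(u)=\mathbb E\Lambda(uG).$$

Appendix A.1 shows that $\psi'(\theta)=h$ has a unique solution $\theta>0$. Define

$$\imath_i=\theta\xi_iG-\Lambda(\theta G),\quad I_k=\mathbb E\,\imath_1,\quad V_k=\operatorname{Var}\imath_1,\quad a=\sqrt{2dI_k},\quad b=\sqrt{\frac{V_k}{2I_k}}.\tag{2}$$

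Finally, let $s_i=X_i^\top\mu_{\mathcal U}$, and let $F$ be the distribution function of an outside similarity given $\mu_{\mathcal U}$. With independent uniform variables $U_i$ on $[0,1]$, the *calibrated similarity* of item $i$ is

$$Y_i=\Phi^{-1}\big((1-U_i)F(s_i-)+U_iF(s_i)\big).$$

By construction, the outside $Y_i$ are exactly i.i.d. $\mathcal N(0,1)$, and they are independent of the inside items and their $U_i$.

### 3.2 Main Results and Interpretations

**Proposition 1.** *Under (L), for all $d$ and $k$, the calibrated similarity $Y_{\rm in}$ of an inside item satisfies*

$$\sup_{t}\Big|\mathbb P(Y_{\rm in}\le t)-\Phi\Big(\frac{t-a}{b}\Big)\Big|\le\frac C{\sqrt d}.$$

In particular, an inside item outranks a given outside item with probability $\Phi(a/\sqrt{1+b^2})+O(d^{-1/2})$. This is the quantity studied in Proposition 1 of [2]. Our statement also compares the inside item with every quantile of the outside similarities, however extreme. This leads to our main result.

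**Proposition 2.** *Under (L), for all $d\ge1$ and $2\le k<N$,*

$$\big|\text{Consistency}_k(\mathcal X)-\Psi_{N,k}(a,b)\big|\le C\Big(\frac1{\sqrt d}+\frac1{\sqrt k\,(1+a)}\Big).\tag{3}$$

*Uniformly in $k$ and $N$, the right side is $O(d^{-1/2})$ if $\mu=0$, and $O(d^{-1/4})$ otherwise. For standard normal entries and $k=2$, the supremum over $N$ of the left side is at least $c\,d^{-1/2}$ for large $d$.*

No relation between $d$, $k$ and $N$ is required. The same formula covers pairs of items in an exponentially large catalog and collections larger than the dimension. It depends on the whole law of the entries through $\Lambda$. The next result shows when this matters.

**Proposition 3.** *Assume (L) and $\mu=0$, and let $\Gamma=\gamma^2/6+(\kappa-3)/8$. Then*

$$I_k=\frac1{2k}-\frac{\Gamma}{k^2}+O(k^{-3}).$$

*If $\Gamma\ne0$ and $d,k\to\infty$ with $d/k^3\to\ell\in[0,\infty]$, then*

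$$\sup_{N>k}|\mathcal C-\mathcal C^{\rm G}|\longrightarrow 2\Phi\big(|\Gamma|\sqrt\ell/2\big)-1.$$

*If $k$ is fixed and $I_k\neq1/(2k)$, this supremum tends to 1 as $d\to\infty$.*

Thus, for $\Gamma\ne0$ and growing $k$, the expression of [2] is accurate for all catalog sizes if and only if $k/d^{1/3}\to\infty$. We now drop (L) and return to their assumptions.

**Proposition 4.** *Assume only $\mu=0$ and $\kappa<\infty$, and let $d\to\infty$.*

1. *For each fixed $A$, both $\mathcal C$ and $\mathcal C^{\rm G}$ equal $\Psi_{N,k}(a_0,1)+o(1)$, uniformly over $Nk\le Ad^3$.*
2. *For every sequence $(k_d,N_d)$ with $Nk/d^3\to\infty$ and $k\log N=o(d)$, there is a symmetric entry law with unit variance and $\kappa<\infty$ such that $\mathcal C^{\rm G}\to1$ and $\liminf\mathcal C=0$.*

Beyond the range $Nk=O(d^3)$, outside items with one very large coordinate can fill the entire neighborhood of the average.

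## 4 From Theory to Practice

### 4.1 Three Entry Distributions

We evaluate our formulas on the laws simulated in [2], and report no new experiments.

For standard normal entries, (2) gives $a=a_0$ and $b^2=1-1/(2k)$, whereas $b_0^2=1+1/k$. With $d=128$, $N=1000$ and $k=50$, Equation (1) gives $z_0\approx0.26$ and $\Psi\approx0.40$. This matches the value reported in [2].

For Rademacher and centered uniform entries, $\Gamma$ equals $-1/4$ and $-3/20$ respectively. Both laws satisfy $\Lambda(t)<t^2/2$ for $t\ne0$, so $I_k>1/(2k)$ for every admissible $k$. For instance, Rademacher entries give $I_3\approx0.196$ instead of $1/6$. By Proposition 3, the agreement observed in [2] at $d=128$ does not extend to all dimensions and catalog sizes.

### 4.2 Results and Discussion

Fix $k$ and a target score $p\in(0,1)$. By (3), the target is crossed at $z_0=-\Phi^{-1}(p)+O(d^{-1/2})$. Taking logarithms in (1), the largest catalog with $\mathcal C\ge p$ satisfies

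$$\log N=dI_k-\sqrt{dV_k}\,\Phi^{-1}(p)+\tfrac12\log d+O(1),$$

with constants now depending on $k$ and $p$. This has the form familiar from channel coding [14].

Bendada et al. also observed that centering improves consistency, and left its effect for future study. In our setting, $I_k\sim h^2/2$ as $k\to\infty$. When $k$ and $N/k$ tend to infinity, (3) therefore shows that a fixed target score is reached at

$$d\sim2\,(k+k^2\mu^2)\log(N/k).$$

Centering thus divides the required dimension by $1+k\mu^2$, asymptotically. In the normal example above, taking $\mu=0.5$ lowers $\Psi$ from about $0.40$ to about $0.11$.

## 5 Conclusion

We gave a formula for the consistency of average embeddings whose error vanishes uniformly over collection and catalog sizes, at a sharp rate for centered entries. We also located the limits of the earlier normal approximation. Our constants are not explicit, and we do not claim that the rate $d^{-1/4}$ for non-centered entries is optimal. Learned embeddings with dependent coordinates remain outside this analysis.

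# Appendix

By symmetry, we take the inside items to be $1,\dots,k$. We write $\epsilon=d^{-1/2}$ and assume that $d$ is large, since the constants absorb bounded $d$. Let $G_l$ and $\imath_{i,l}$ be the copies of $G$ and $\imath_i$ built from coordinate $l$, and let $\mathbf G=(G_l)_{l\le d}$. Given $\mathbf G$, the similarity $s_i$ is an increasing affine function, the same for all $i$, of

$$x_i=\frac1d\sum_{l=1}^d\xi_{i,l}G_l.$$

## A Proof of Proposition 1

### A.1 Preliminaries

By (L) and Young's inequality, $0\le\Lambda(t)\le C(1+|t|)^C$. Under the law of $\xi$ tilted by $e^{t\xi-\Lambda(t)}$, the mean of $e^{|\xi|}$ is at most $e^{\Lambda(t+1)}+e^{\Lambda(t-1)}$. By Markov's inequality, each tilted moment therefore grows at most polynomially in $t$. So does each derivative of $\Lambda$.

We have $\mathbb EG^2=1$ and $\mathbb E\xi_1G=h$. By Rosenthal's inequality, every moment of $G$ is bounded uniformly in $k$. Hence $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. On any compact interval, each derivative of $\psi$ is bounded and $\psi''\ge c$, uniformly in $k$. The lower bound follows by restricting $\psi''(u)=\mathbb E[G^2\Lambda''(uG)]$ to $|G|\le C$.

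As $u\to\infty$, $\psi'(u)$ increases to $\mathbb E\sup_{y\in\operatorname{supp}\xi}yG\ge h$. Thus $\theta$ exists and $V_k>0$, unless $\xi_1G$ is a function of $G$. In that case, symmetry gives $\xi_1=\dots=\xi_k$ almost surely on $\{G\ne0\}$. Any distinct $y,y'$ in the support of the entries then satisfy

$$(k-1)y+y'=(k-1)y'+y=0.$$

This forces $k=2$ and $y'=-y$, which is the excluded case. Also, $I_k=\max_u\{uh-\psi(u)\}>0$.

For large $k$, Taylor expansion gives $\theta=h+O(h^2)$ and $I_k=h^2/2+O(h^3)$. The variable $G'=G-h(\xi_1+\xi_2+\xi_3)$ is independent of $\xi_1,\xi_2,\xi_3$. For $i\le3$, we have $\imath_i/\theta=\xi_iG'+O(h)$ in every $L^p$, so $V_k=h^2(1+O(h))$. Consequently, over all admissible $k$,

$$\theta\asymp h,\qquad a\asymp h\sqrt d,\qquad b\asymp1,\tag{4}$$

and $b\to1$ as $k\to\infty$. The variables $W_i=(\imath_i-I_k)/\sqrt{V_k}$ have uniformly bounded moments of every order.

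For large $k$, we also have

$$\mathbb EW_1W_2=O(h^2),\qquad \mathbb EW_1^2W_2=O(h),\qquad \mathbb EW_1W_2W_3=O(h).\tag{5}$$

The last two bounds follow from $W_i=\xi_iG'+O(h)$. For the first, put $f(y)=y\Lambda(\theta y)/\theta$ and expand:

$$\theta^{-2}\operatorname{Cov}(\imath_1,\imath_2)=2h^2-2\,\mathbb E\xi_1f(G)+O(h^2).$$

Since $|f'(y)|\le Ch(1+|y|)^C$, we get $\mathbb E\xi_1f(G)=\mathbb E\,\xi_1[f(G)-f(G-h\xi_1)]=O(h^2)$.

### A.2 Distribution of Outside Similarities

Let $K(u)=d^{-1}\sum_l\Lambda(uG_l)$ and $J=\{u:|u|\le1+\sup_k\theta\}$. Fix a large exponent $n_0$, and let $D$ be the norm of

$$\Big(x_1-h,\ \ K-\psi,\ \ \frac1d\sum_l|G_l|^{n_0}-\mathbb E|G|^{n_0}\Big)$$

in the Hilbert space $\mathbb R\times H^5(J)\times\mathbb R$. The Sobolev norm of $H^5(J)$ controls the norm of $C^4(J)$. This vector is an average of $d$ centered i.i.d. vectors with bounded fourth moments, so $\|D\|_4\le C\epsilon$.

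We work on the event $\{D\le c_0\}$ for a small constant $c_0$. Its complement has probability $O(\epsilon^2)$. On this event, $K$ is bounded in $C^4(J)$ and $K''\ge c$ on $J$. Define the signed root

$$r_K(u)=u\Big(2\int_0^1sK''(su)\,ds\Big)^{1/2},\qquad\text{so that}\quad \tfrac12r_K(u)^2=uK'(u)-K(u).$$

We claim that, for all $u\in J$,

$$\mathbb P\big(x_N>K'(u)\mid\mathbf G\big)=\bar\Phi\big(\sqrt d\,r_K(u)+O(\epsilon)\big),\tag{6}$$

and that the same holds with $\ge$ in place of $>$.

It suffices to treat $u\ge0$, since negative $u$ follows by applying the argument to $-x_N$. Put $R=\sqrt d\,r_K(u)$ and $w=u\sqrt{dK''(u)}$. Tilt each $\xi_{N,l}$ with parameter $uG_l$, and let $S$ be $x_N$ standardized under the tilted law. The probability in (6) equals

$$e^{-R^2/2}\,\mathbb E_u[e^{-wS};\,S>0].$$

For $n_0$ large enough, the third component of $D$ controls the tilted third moments. By the Berry–Esseen theorem, $S$ is then within Kolmogorov distance $\eta=C\epsilon$ of $\mathcal N(0,1)$. Hence the last expectation differs by at most $2\eta$ from

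$$M(w)=e^{w^2/2}\bar\Phi(w)\asymp(1+w)^{-1}.$$

Since $w\eta\le C$, it is also at least $e^{-20w\eta}\,\mathbb P_u(0<S\le20\eta)\ge c\epsilon$. The first estimate suffices when $M(w)\ge4\eta$. Otherwise, the expectation and $M(w)$ are both of order $\epsilon$. In both cases,

$$\mathbb E_u[e^{-wS};\,S>0]=M(w)\,e^{O(\epsilon(1+w))}.$$

Now $w\asymp R$, $|w-R|\le CuR$, $u\le C\epsilon R$ and $|(\log M)'(y)|\le C/(1+y)$. The probability is therefore $\bar\Phi(R)e^{O(\epsilon(1+R))}$. The hazard rate $H=\phi/\bar\Phi$ satisfies $H(y)\ge c(1+|y|)$ for $y\ge-1$, which gives (6). The proof with $\ge$ is identical.

### A.3 Distribution of $Y_{\rm in}$

For $t\in[0,1]$, let $K_t=\psi+t(K-\psi)$. If $c_0$ is small, the equation $K_t'(u_t)=h+t(x_1-h)$ has a solution in the interior of $J$, with $u_0=\theta$. Implicit differentiation gives $\dot u_t=O(D)$ and $\ddot u_t=O(D^2)$.

Put $r_t=r_{K_t}(u_t)$. The integral defining the signed root is bounded away from zero, so $\ddot r_t=O(D^2)$. Moreover, $r_0=\sqrt{2I_k}$, and differentiating $r_t^2/2$ gives

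$$r_0\dot r_0=\theta(x_1-h)-(K-\psi)(\theta)=\frac1d\sum_l(\imath_{1,l}-I_k).$$

By (6), $Y_1=\sqrt d\,r_1+O(\epsilon)$. Therefore, on $\{D\le c_0\}$,

$$\Big|\frac{Y_1-a}b-Z_1\Big|\le\Delta,\quad\text{where}\quad Z_i=\frac{\sum_l(\imath_{i,l}-I_k)}{\sqrt{dV_k}},\quad \Delta=C\epsilon(1+dD^2).\tag{7}$$

We use the following bound of Chen and Shao [4, Theorem 2.1]. Let $Z=\sum_lg_l$ have unit variance, where $g_l$ is a centered function of the $l$-th member of an independent family. Let $\Delta$ be a function of the family, and let $\Delta_l$ not depend on its $l$-th member. Then

$$\sup_z|\mathbb P(Z+\Delta\le z)-\Phi(z)|\le6.1\sum_l\mathbb E|g_l|^3+\mathbb E|Z\Delta|+\sum_l\mathbb E|g_l(\Delta-\Delta_l)|.$$

Define $D_l$ and $\Delta_l$ by deleting the $l$-th centered summand from $D$. Then $\|D-D_l\|_4\le C/d$, so $\|\Delta-\Delta_l\|_2\le C/d$. Also $\|\Delta\|_2\le C\epsilon$ and $\|g_l\|_2=\epsilon$. Hence both $Z_1+2\Delta$ and $Z_1-2\Delta$ are within Kolmogorov distance $C\epsilon$ of $\mathcal N(0,1)$.

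Together with (7), this proves Proposition 1. It also gives

$$\sup_z\mathbb P(|Z_1-z|\le2\Delta)\le C\epsilon.\tag{8}$$

## B Proof of Proposition 2

We show that, up to the claimed error, item 1 is retrieved exactly when $Z_1>z_0$.

### B.1 Ranking Inside and Outside Items

Break ties using the $U_i$. Almost surely, an outside item $j$ outranks item 1 if and only if $Y_j>Y_1$. Let $L$ be the number of inside items that item 1 outranks, and let

$$B(y)=\#\{j>k:Y_j>a+by\}.$$

The process $B$ is independent of the inside items and their $U_i$. Item 1 is retrieved if and only if

$$B\big((Y_1-a)/b\big)\le L,\tag{9}$$

and $\mathcal C$ is the probability of this event. Given $\mathbf G$, the $Z_i$ are a common strictly increasing function of the $x_i$. Hence

$$\#\{2\le i\le k:Z_i<Z_1\}\le L\le\#\{2\le i\le k:Z_i\le Z_1\}.\tag{10}$$

### B.2 Distribution of the Rank $L$

**Lemma.** *Let $|z|\le\sqrt{\log d}$, $A_z=\{|Z_1-z|\le\epsilon\}$, $\nu=k\Phi(z)$ and $\tau^2=1/k+1/d$. Then*

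$$\mathbb P(A_z)\le C\epsilon e^{-0.49z^2}.\tag{11}$$

*Moreover, there is a constant $k_0$ such that, for $k\ge k_0$,*

$$\mathbb E\big[\mathbf 1_{A_z}(L/\nu-1)^2\big]\le C\epsilon\tau^2e^{0.1z^2}.\tag{12}$$

*Proof.* We use the standard expansion of characteristic functions [3, Theorem 9.10]. Consider a normalized sum of $d$ centered i.i.d. vectors in $\mathbb R^m$, with bounded tenth moments and covariance eigenvalues in $[1/2,2]$. For $|t|\le c_1/\epsilon$, its characteristic function differs from its Edgeworth expansion through order $\epsilon^7$ by at most $C\epsilon^8e^{-c|t|^2}$. The same bound holds for derivatives of order at most 10. No density assumption is needed.

*Step 1: smoothing.* Let $\zeta_i$ be independent auxiliary variables with a common even density whose characteristic function is smooth and supported in $[-c_1/2,c_1/2]$. Such a density is obtained by squaring and normalizing the Fourier transform of an even smooth bump. It has all moments, and $\mathbb P(|\zeta_1|\le1)>0$.

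Put $\tilde Z_i=Z_i+\epsilon\zeta_i$, and let $f_m$ be the density of $(\tilde Z_1,\dots,\tilde Z_m)$. We take $m=1$, or $m=3$ with $k\ge k_0$. Multiply the expansion above by the Taylor expansion of the characteristic function of the noise, which vanishes for $|t|>c_1/\epsilon$. Fourier inversion, with six integrations by parts, gives

$$f_m(y)=\phi_\Sigma(y)\Big(1+\sum_{j=1}^7\epsilon^jP_j(y)\Big)+O\big(\epsilon^8(1+|y|)^{-6}\big).$$

Here $\phi_\Sigma$ is the centered normal density with the covariance $\Sigma$ of $(W_1,\dots,W_m)$. The $P_j$ are polynomials with bounded degrees and coefficients. The polynomial $P_1$ depends only on $\Sigma$ and the third moments, and does so smoothly.

Apply this expansion also to three independent copies of $W_1$, and subtract. By (5), the terms of order zero differ by $O(h^2)$ and those of order one by $O(\epsilon h)$. All remaining terms are $O(\epsilon^2)$. For $k_0$ large, we obtain

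$$|f_1-\phi|\le C\epsilon\rho,\qquad|f_3-f_1^{\otimes3}|\le C\tau^2\rho^{\otimes3},\tag{13}$$

where $\rho(y)=e^{-0.49y^2}+\epsilon^2(1+|y|)^{-2}$.

Let $\tilde A=\{|\tilde Z_1-z|\le2\epsilon\}$. Then $\mathbf 1_{A_z}\le C\,\mathbb E_{\zeta_1}\mathbf 1_{\tilde A}$. Since $\epsilon^2\le e^{-0.49z^2}$, the first bound in (13) proves (11).

*Step 2: bounding the rank by smooth sums.* Put

$$v(y)=(1+|y-z|/\epsilon)^{-4},\qquad q^\pm(y)=\mathbf 1_{y\le z}\pm C_2v(y).$$

We have $\mathbb Ev(y+\epsilon\zeta_1)\ge c\,v(y)$ and $\mathbb P(|\zeta_1|\ge t)\le C(1+t)^{-4}$. For $C_2$ large, it follows that

$$\mathbb Eq^-(y+\epsilon\zeta_1)\le\mathbf 1_{y<z-\epsilon},\qquad\mathbf 1_{y\le z+\epsilon}\le\mathbb Eq^+(y+\epsilon\zeta_1).$$

By (10) and Jensen's inequality,

$$\mathbb E[\mathbf 1_{A_z}(L-\nu)^2]\le C\sum_{q\in\{q^-,q^+\}}\mathbb E\Big[\mathbf 1_{\tilde A}\Big(\sum_{i=2}^kq(\tilde Z_i)-\nu\Big)^2\Big].$$

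*Step 3: the second moment.* Let $Q=\Phi(z)e^{0.02z^2}$, so that $Q\ge ce^{-0.49z^2}$ and $\int_{-\infty}^z\rho\le CQ$. Splitting the integral at $|y-z|=\epsilon^{1/3}$ gives $\int v\rho\le C\epsilon Q$. With $\bar q=\int qf_1$ and the bounded function $q_0=q-\bar q$, we deduce

$$|\bar q-\Phi(z)|\le C\epsilon Q,\qquad\int(|q_0|+q_0^2)\rho\le CQ.$$

In particular, $((k-1)\bar q-\nu)^2\le Ck^2\tau^2Q^2$.

Now expand the square of $\sum_{i=2}^kq_0(\tilde Z_i)$. The diagonal terms are bounded using $f_3\le C\rho^{\otimes3}$. The cross terms vanish under $f_1^{\otimes3}$, so they are bounded by (13). Altogether,

$$\mathbb E[\mathbf 1_{A_z}(L-\nu)^2]\le C\epsilon e^{-0.49z^2}\big(kQ+k^2\tau^2Q^2\big).$$

Dividing by $\nu^2$ and using $1/\Phi(z)\le Ce^{0.51z^2}$ proves (12). ∎

### B.3 The Upper Bound

We have $\mathbb P(Z_1>z_0)=\Psi_{N,k}(a,b)+O(\epsilon)$. It remains to bound the probability that exactly one of (9) and $\{Z_1>z_0\}$ occurs.

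Consider the grid of points $z\in z_0+\epsilon\mathbb Z$ with $|z-z_0|\ge2\epsilon$ and $|z|\le\sqrt{\log d}$. By (8) and the Berry–Esseen theorem, the following hold outside an event of probability $O(\epsilon)$:

- the estimate (7) is valid;
- $|Z_1-z_0|>2\Delta$;
- $A_z$ occurs for some grid point $z$.

Put $z'=z_0+(z-z_0)/4$. Under these conditions, $(Y_1-a)/b\ge z'$ if $z>z_0$, and $(Y_1-a)/b\le z'$ if $z<z_0$. A disagreement therefore implies the event

$$E_z=\begin{cases}\{B(z')>L\}&\text{if }z>z_0,\\ \{B(z')\le L\}&\text{if }z<z_0.\end{cases}$$

Let $\lambda=\mathbb EB(z')$ and $g=\log(\nu/\lambda)$. The function $y\mapsto\log(k\Phi(y)/\mathbb EB(y))$ vanishes at $z_0$. Its derivative is $H(-y)+bH(a+by)$, which is at least $c(1+a)$ because either $-y\ge a/(2b)$ or $a+by\ge a/2$. Thus $g$ has the sign of $z-z_0$, and

$$|g|\ge c(1+a)|z-z_0|.\tag{14}$$

Condition on the inside items and their $U_i$. Compare both $B(z')$ and $L$ with $(\lambda+\nu)/2$, and apply Chebyshev's inequality to the binomial variable $B(z')$. When $g<0$, the conditional probability of $E_z$ is at most

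$$\frac{4\lambda+4(L-\nu)^2}{(\lambda-\nu)^2}.$$

When $g>0$, the event $E_z$ also requires $B(z')\ge1$. The same bound then holds with $(L-\nu)^2$ multiplied by $\min(1,\lambda)$. In both cases, the conditional probability is at most

$$4\Theta\Big(\frac1\nu+\Big(\frac L\nu-1\Big)^2\Big),\qquad\text{where}\quad\Theta=\frac{\min(1,ke^{-|g|})}{(1-e^{-|g|})^2}.$$

For $k\ge k_0$, the lemma now gives

$$\mathbb P(A_z\cap E_z)\le C\epsilon e^{0.1z^2}\tau^2\Theta.\tag{15}$$

For $k<k_0$, (15) follows from (11) alone. Indeed, if $g>0$, the conditional probability of $E_z$ is at most $\lambda\le ke^{-g}$. If $g<0$, it is at most $k\,\mathbb E(1+B(z'))^{-1}\le k/\lambda=e^{-|g|}/\Phi(z)$.

Take the geometric mean of (11) and (15) with weights $1/3$ and $2/3$, or use (11) alone if $\tau^2\Theta>1$. This gives

$$\mathbb P(A_z\cap E_z)\le C\epsilon e^{-z^2/15}\min(1,\tau^2\Theta)^{2/3}.$$

We have $\Theta\le C(g^{-2}+\min(1,ke^{-|g|}))$. By (14), the first term contributes to the sum over the grid at most

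$$C\int_0^\infty\min\Big(1,\frac{\tau}{(1+a)t}\Big)^{4/3}dt\le\frac{C\tau}{1+a}.$$

The second term contributes at most $C\tau^{4/3}\min\big(1,\log(2k)/(1+a)\big)$, where the bound 1 comes from the factor $e^{-z^2/15}$. This is also $O(\tau/(1+a))$, because $\tau^{1/3}\log(2k)\le C$ if $k\le d$, and $a\le C$ if $k>d$.

The total error is $O(\epsilon+\tau/(1+a))$, which proves (3). By (4), $a\sqrt k\ge c\sqrt d$ when $\mu=0$. In general $a\ge c\sqrt d/k$, so $\sqrt k(1+a)\ge2\sqrt{ka}\ge cd^{1/4}$. This gives the two uniform rates.

The same proof applies to the model of Section 2.2.1, with independent standard normal $W_i$, with $Y_i=a_0+b_0Z_i$ and with $\Delta=0$. Hence, whenever $\kappa<\infty$,

$$|\mathcal C^{\rm G}-\Psi_{N,k}(a_0,b_0)|\le C\epsilon.\tag{16}$$

### B.4 Sharpness of the Rate

Take standard normal entries and $k=2$, so that $a=\sqrt{d/2}$ and $b^2=3/4$. Since $X_1+X_2$ and $X_1-X_2$ are independent, $Y_1$ has the law of $(\chi_d+Z)/\sqrt2$. Here $\chi_d$ is a chi variable with $d$ degrees of freedom and $Z$ is an independent standard normal variable.

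By Stirling's formula, the density of $\chi_d-\sqrt d$ is $\pi^{-1/2}e^{-y^2}(1+\epsilon(y^3/3-y))$, up to $O(\epsilon^2)$ in $L^1$. Convolving with the normal density gives, uniformly in $y$,

$$\mathbb P(Y_1\le a+by)=\Phi(y)-\epsilon(c_2y^2+c_3)\phi(y)+O(\epsilon^2),$$

with absolute constants $c_2>0$ and $c_3\in\mathbb R$.

Fix $z$ and choose $N-2=\lceil2\Phi(z)/\bar\Phi(a+bz)\rceil$, so that $z_0=z+o(\epsilon)$. Let $Y^*=\max_{j>2}Y_j$. By the limit theorem for normal maxima, $a(Y^*-a-bz)$ converges to the law with distribution function $\exp(-2\Phi(z)e^{-t})$, and its first two moments converge as well [13].

Choose $z$ so negative that the limiting mean is negative and $c_2z^2+c_3>0$. Since $Y^*$ is independent of $Y_1$, a Taylor expansion gives, for large $d$,

$$1-\mathcal C\le\mathbb P(Y_1<Y^*)\le\Phi(z)-c\epsilon.$$

As $1-\Psi_{N,2}(a,b)=\Phi(z)+o(\epsilon)$, the proof is complete. ∎

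## C Proof of Proposition 3

For $\mu=0$, we have $h^2=1/k$, $\mathbb EG^3=\gamma h$, $\mathbb EG^4=3+O(h^2)$ and $\mathbb EG^5=O(h)$. Expanding $\Lambda$ gives

$$\psi(h)=h^2/2+\Gamma h^4+O(h^6),\qquad\psi'(h)=h+O(h^3).$$

Hence $\theta=h+O(h^3)$ and $I_k=h^2-\psi(h)+O(h^6)$, which is the stated expansion. If $\Gamma\ne0$ and $k\to\infty$, it follows that $a-a_0\sim-\Gamma\sqrt{d/k^3}$, while $b,b_0\to1$.

Implicit differentiation of (1) gives $|\partial_az_0|\le1/b$ and $|\partial_bz_0|\le|z_0|/b$. For $b,b'\asymp1$, we therefore have

$$|\Psi_{N,k}(a,b)-\Psi_{N,k}(a',b')|\le C(|a-a'|+|b-b'|).\tag{17}$$

Together with (3) and (16), this settles the case $\ell=0$.

In all other cases, $a,a_0\to\infty$. Let $t_N=\sqrt{2\log(N/k)}$. For fixed $\delta>0$, as $t_N\to\infty$,

$$\frac{N-k}k\bar\Phi(t_N+\delta)\to0,\qquad\frac{N-k}k\bar\Phi(t_N-\delta)\to\infty.$$

Hence $a+bz_0=t_N+o(1)$ whenever $t_N-a$ stays bounded. By monotonicity in $N$, treated as a real parameter, we get

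$$\Psi_{N,k}(a,b)=\Phi((a-t_N)/b)+o(1)$$

uniformly in $N$. The same holds for $(a_0,b_0)$. The gaps between consecutive values of $t_N$ vanish as $t_N\to\infty$, so

$$\sup_N|\mathcal C-\mathcal C^{\rm G}|=\sup_t\Big|\Phi\Big(\frac{a-t}b\Big)-\Phi\Big(\frac{a_0-t}{b_0}\Big)\Big|+o(1).$$

If $|a-a_0|\to\infty$, this tends to 1. That covers $\ell=\infty$ and the case of fixed $k$. For $0<\ell<\infty$, the limit follows from $\sup_t|\Phi(t+\delta)-\Phi(t)|=2\Phi(|\delta|/2)-1$. ∎

## D Proof of Proposition 4

### D.1 Preliminaries

Put $T_i=\sqrt d\,x_i$. For inside items, $T_i$ has mean $a_0$ and variance $b_0^2$. Define

$$\hat F(y)=\frac{\#\{i\le k:T_i\le y\}}k,\qquad\hat B(y)=\frac{\#\{j>k:T_j>y\}}k.$$

Either every item above $y$ is retrieved, or every retrieved item is above $y$. In both cases,

$$\min(\hat F(y),\hat B(y))\le1-\text{Precision}_k(\mathcal U)\le\max(\hat F(y),\hat B(y)).\tag{18}$$

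We use two classical facts about independent centered variables $w_l$.

- *The Fuk–Nagaev inequality* [12]. For $y>0$ and absolute constants,
$$\mathbb P\Big(\sum w_l>y\Big)\le Cy^{-4}\sum\mathbb Ew_l^4+\exp\Big(-cy^2\big/\sum\mathbb Ew_l^2\Big).$$
- *The Cramér–Feller theorem* [6]. If $|w_l|\le\delta$ and the total variance is 1, then $\mathbb P(\sum w_l>y)/\bar\Phi(y)\to1$ uniformly as $\delta(1+|y|)^3\to0$.

### D.2 The Range $Nk\le Ad^3$

The assumption reads $N/k\le Ada_0^4$. By passing to subsequences, it suffices to treat two cases.

**Case $a_0\ge\log d$.** Chebyshev's inequality gives $\hat F(a_0/2)\to0$ in probability. Fix $\delta\in(0,1)$ and split $\xi=\xi'+\xi''$ into centered parts, with $\xi'$ bounded and $\mathbb E\xi''^4\le\delta$. Apply Hoeffding's inequality to the first part, given $\mathbf G$, and the Fuk–Nagaev inequality to the second. This gives

$$\mathbb P\Big(T_N>a_0/2,\ \sum_lG_l^2\le2d\Big)\le\frac{C\delta}{da_0^4}+2e^{-c_\delta a_0^2}.$$

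After multiplication by $N/k$, this is at most $CA\delta+o(1)$. Moreover, $\sum_lG_l^2\le2d$ with probability tending to 1. Since $\delta$ is arbitrary, $\hat B(a_0/2)\to0$ in probability, and $\mathcal C\to1$ by (18).

Since $(N/k)\bar\Phi(a_0/2)\to0$, Equations (1) and (16) show that $\Psi_{N,k}(a_0,1)$ and $\mathcal C^{\rm G}$ tend to 1 as well.

**Case $a_0<\log d$.** Now $k>d/\log^2d$. The claim for $\mathcal C^{\rm G}$ follows from (16) and (17), since $b_0\to1$.

For $i=1,2$, we have $T_i-a_0=\epsilon\sum_l\xi_{i,l}G'_l+O(h)$ in $L^2$, with $G'$ as in Appendix A.1. By Lyapunov's theorem, this pair converges to two independent standard normal variables. Hence $\hat F(a_0+z)\to\Phi(z)$ in probability for each fixed $z$.

By the Fuk–Nagaev and Chebyshev inequalities, with probability tending to 1,

$$\max_l|G_l|\le\log d,\qquad\Big|\frac1d\sum_lG_l^2-1\Big|\le d^{-1/3}.$$

Condition on such a $\mathbf G$. Call coordinate $l$ *large* if $|\xi_{N,l}|>d^{0.4}$, an event of probability $O(d^{-1.6})$. Given that it is not large, $\xi_{N,l}$ has mean $O(d^{-1.2})$ and variance $1+O(d^{-0.8})$.

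Given that no coordinate is large, the Cramér–Feller theorem applies with $\delta=O(d^{-0.1}\log d)$. The tail of $T_N$ is then $(1+o(1))\bar\Phi(y)$, uniformly for $|y|\le2\log d$. The same holds with any one summand removed.

For $1\le y\le2\log d$, large coordinates can contribute to $\{T_N>y\}$ in three ways.

- At least two coordinates are large. This has probability $O(d^{-1.2})$.
- The summand of a large coordinate exceeds $y/10$. This has probability at most
$$Cy^{-4}d^{-2}\,\mathbb E\big[\xi^4;|\xi|>d^{0.4}\big]\sum_lG_l^4=o_{\mathbb P}\big(1/(dy^4)\big).$$
- Exactly one coordinate is large and the other summands total more than $0.9y$. This has probability at most $Cd^{-0.6}e^{-0.4y^2}$, which is $o(\bar\Phi(y))$ if $y^2\le4\log d$, and $O(d^{-2.2})$ otherwise.

For $y<1$, large coordinates contribute $O(d^{-0.6})=o(\bar\Phi(y))$. Now take $y=a_0+z$ with $z$ fixed. When $y\ge1$, we have $a_0\le(1+|z|)y$, so $1/(dy^4)=O_{A,z}(k/N)$. In all cases,

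$$\mathbb P(T_N>a_0+z\mid\mathbf G)=(1+o(1))\bar\Phi(a_0+z)+o_{\mathbb P}(k/N).$$

Since $k\hat B$ is conditionally binomial and $k\to\infty$,

$$\hat B(a_0+z)=(1+o_{\mathbb P}(1))\frac{N-k}k\bar\Phi(a_0+z)+o_{\mathbb P}(1).$$

Pass to a subsequence on which the root of (1) for $(a_0,1)$ converges to some $z_*\in[-\infty,\infty]$. By (18), the missed fraction is at most $\Phi(z)+o_{\mathbb P}(1)$ for every $z>z_*$. It is at least $\Phi(z)-o_{\mathbb P}(1)$ for every $z<z_*$. Hence $\mathcal C\to\bar\Phi(z_*)$, which proves part 1.

### D.3 Sharpness of the Range

Let $\Omega=(Nk/d^3)^{1/8}$, $y_d=\Omega d/\sqrt k$ and $p_d=\Omega^{-1}y_d^{-4}$. Choose a subsequence of dimensions along which $k\le d$ and $\sum\Omega^{-1}<1/4$.

For each $d$ in this subsequence, put mass $p_d$ at each of $\pm y_d$. These atoms contribute less than $1/2$ to each of the total mass, the second moment and the fourth moment. Put the remaining mass equally at two opposite points, chosen so that the variance is 1. This defines a symmetric law with $\kappa<\infty$. Since $\log N=o(a_0^2)$, Equation (16) gives $\mathcal C^{\rm G}\to1$.

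By the Paley–Zygmund inequality and independence of the coordinates, with probability tending to 1 at least $cd$ coordinates have $|G_l|\ge1/2$. On such a coordinate, $|\xi_{N,l}|=y_d$ produces a summand of $T_N$ of absolute value at least $\Omega a_0/2>2a_0$.

For independent symmetric variables, Lévy's inequality gives $\mathbb P(\sum w_l>y)\ge\frac14\mathbb P(\max|w_l|>y)$. Since $dp_d\le1$, we obtain along the subsequence

$$\frac{N-k}k\,\mathbb P(T_N>2a_0\mid\mathbf G)\ge c\,\frac{Ndp_d}k=c\,\Omega^3\to\infty.$$

Thus $\hat B(2a_0)\to\infty$ in probability, while $\hat F(2a_0)\to1$ by Chebyshev's inequality. By (18), $\mathcal C\to0$ along the subsequence. ∎
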